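\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,stmaryrd}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\rrank}{rank_{R}}
\DeclareMathOperator{\lrank}{rank_{L}}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\col}{col}
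\DeclareMathOperator{\codim}{codim}

\title{Uniqueness of the quaternion canonical polyadic decomposition:\\ a rank condition and the generic threshold for almost all formats}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The quaternion Canonical Polyadic Decomposition (Q-CPD) writes an $N_1\times N_2\times N_3$ quaternion array as a sum of $F$ terms, each with two quaternion factors and one real factor. Flamant, Luciani, Miron and Zniyed proved its uniqueness under five Kruskal-type conditions, which allow at most $3n/2-1$ terms in format $n\times n\times n$. We replace these by one strictly weaker rank condition, and then locate the generic uniqueness threshold. Let $N=4N_1N_2N_3$ and $D=4N_1+N_2+4N_3-5$, and assume $N\geq 200D^{5/2}$. We prove that the Q-CPD is generically unique if $FD\leq N-2\sqrt D$, and that it generically has finitely many solutions if and only if $FD\leq N$. At most one rank is therefore left undecided. For a set of formats of density one, which contains all sufficiently large cubic formats, generic uniqueness holds if and only if $F\leq\lfloor N/D\rfloor$. In the cubic case this threshold is $\lfloor 4n^3/(9n-5)\rfloor$.
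\end{abstract}

\begin{table}[ht]
\centering
\begin{tabular}{l|l}
\toprule
Notation & Description\\
\midrule
$\rrank,\ \lrank$ & dimension of the right, left span of the columns\\
$\bA_S$ & columns of $\bA$ with index in $S$\\
$N=4N_1N_2N_3$ & real dimension of $\HH^{N_1\times N_2\times N_3}$\\
$D=4N_1+N_2+4N_3-5$ & number of real parameters of one term\\
$(I,J,K)=(2N_1,2N_3,N_2)$ & format of the complex model\\
$\M=\C^I\otimes\C^J,\ M=IJ$ & complex $I\times J$ matrices; $N=MK$\\
$d=2(I+J)-5$ & an odd integer; $D=d+K$\\
\bottomrule
\end{tabular}
\caption{Main symbols.}\label{tab}
\end{table}

\section{Introduction}

Color and polarimetric data are often stored as arrays of quaternions. A low-rank decomposition of such an array can be interpreted only if the array determines its terms. It is therefore natural to ask how many terms can be identified.

Flamant, Luciani, Miron and Zniyed \cite{FLMZ} gave a multilinear definition of quaternion tensors and derived from it the quaternion Canonical Polyadic Decomposition (Q-CPD). They related it to the complex decomposition into rank-$(2,2,1)$ terms \cite{DL}, and obtained five sufficient conditions for uniqueness in the spirit of Kruskal's theorem \cite{Kruskal}. Each of them forces $2F+2\leq N_1+N_2+N_3$ for a decomposition with $F\geq2$ terms. Over a field, Lovitz and Petrov \cite{LP} have replaced Kruskal ranks by ranks of subsets of columns; we know of no quaternion version of their theorem. A different model, with three quaternion factors, was recently shown to be unique under conditions that include a slice of rank $F$ \cite{Miao}.

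For generic factors one expects uniqueness almost up to the parameter count $F\leq N/D$, in the notation of Table~\ref{tab}. Generic results for block term decompositions \cite{DDL,Yang} apply to the complex model, but their uniqueness bounds remain linear in $n$ in format $n\times n\times n$. For large cubic formats, the strongest bound we know comes from algebraic geometry. Blomenhofer and Casarotti \cite{BC} proved a general nondefectivity theorem, and Massarenti and Mella \cite{MM} showed how to deduce identifiability from nondefectivity. Applied to rank-$(2,2,1)$ terms, with all $N_i\geq2$, these results give generic uniqueness for $F\leq N/D-D-1$. About $D$ ranks remain open, that is, about $9n$ in the cubic case.

We make three contributions. \emph{(i)} In every format, we prove a deterministic uniqueness condition that strictly contains the five conditions of \cite{FLMZ}. \emph{(ii)} When $N\geq200D^{5/2}$, we prove generic uniqueness for $FD\leq N-2\sqrt D$. This is our main result. It reduces the number of open ranks from about $D$ to at most one, and to none for almost all formats and for all sufficiently large cubic formats. \emph{(iii)} Under the same hypothesis, we determine exactly when the Q-CPD generically has finitely many solutions, and we compute the smallest typical rank. The hypothesis in \emph{(ii)} and \emph{(iii)} requires very large dimensions, and we have not optimized its constant.

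The proof of \emph{(ii)} cuts the real mode into slabs, as in the induction of Abo, Ottaviani and Peterson \cite{AOP}. Two additional steps make the count exact. First, two terms whose real factors collide transfer $8$ dimensions from one slab to another, while moving a whole term transfers an odd number; hence the dimensions can be balanced without rounding. Second, a dimension count shows that each slab is filled without loss. For other varieties, collisions of points were used in \cite{GO}, and the bound of \cite{BC} was combined with specialization arguments in \cite{ABGO}.

Section~\ref{sec:prelim} sets up the model and its complexification. Section~\ref{sec:det} treats deterministic uniqueness and Section~\ref{sec:gen} generic uniqueness. Section~\ref{sec:conc} lists what remains open. The slab lemma is proved in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:prelim}

This section recalls the Q-CPD, passes to its complex model, and records a known lemma on translates of subspaces. A property holds for \emph{general} complex parameters if it holds on a dense Zariski open set. Products of quaternion matrices are taken in the usual left-to-right order.

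\subsection{The Q-CPD and its parameter count}

Let $\bA\in\HH^{N_1\times F}$, $\bB\in\R^{N_2\times F}$ and $\bC\in\HH^{N_3\times F}$. The Q-CPD $\cT=\llbracket\bA,\bB,\bC\rrbracket$ has entries $\sum_fA_{i_1f}B_{i_2f}C_{i_3f}$. Placing the real mode last, we write
\[
\cT=\sum_{f=1}^F\ba_f\bc_f^\top\otimes\bb_f\ \in\ \HH^{N_1\times N_3}\otimes_\R\R^{N_2}.
\]
A nonzero term determines its factors up to $(\ba,\bb,\bc)\mapsto(\ba\alpha,\beta\bb,\gamma\bc)$, where $\alpha,\gamma\in\HH$, $\beta\in\R$ and $\alpha\beta\gamma=1$. This ambiguity has five real parameters, so a term has $D$. The next definition agrees with that of \cite{FLMZ}.

\begin{definition}[Uniqueness]
A Q-CPD with $F$ nonzero terms is \emph{unique} if every Q-CPD of the same tensor with $F$ terms, zero terms allowed, has the same terms up to order. The Q-CPD with $F$ terms is \emph{generically unique} if it is unique for Lebesgue-almost all $(\bA,\bB,\bC)$.
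\end{definition}

Uniqueness implies that $\cT$ has rank $F$. Every subsum of a unique Q-CPD is unique. By the following proposition, generic uniqueness thus holds exactly for $F\leq F^\star$, for some integer $F^\star$ that we call the \emph{threshold} of the format.

\begin{proposition}[Parameter count]\label{prop:count}
If $FD>N$, then for almost all factors $\cT$ has infinitely many Q-CPDs with $F$ terms. In particular $F^\star\leq\lfloor N/D\rfloor$.
\end{proposition}

\begin{proof}
The factors form a real space of dimension $F(D+5)$. Outside a proper algebraic subset, no term vanishes and the differential of $(\bA,\bB,\bC)\mapsto\cT$ has constant rank, at most $N$. There the fibers have dimension at least $F(D+5)-N>5F$. A given list of terms accounts for only $5F$ dimensions.
\end{proof}

\subsection{The complex model}

The complex adjoint
\[
\chi(\bA_1+\bA_2\boldsymbol{j})=\begin{bmatrix}\bA_1&\bA_2\\-\overline{\bA}_2&\overline{\bA}_1\end{bmatrix}
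\]
is injective, real-linear and multiplicative \cite{Zhang}. It sends a term to $\chi(\ba)\chi(\bc^\top)\otimes\bb$, which lies in the irreducible cone
\[
X=\{E\otimes b:\ E\in\M,\ \rank E\leq2,\ b\in\C^K\}.
\]
For $\rank E=2$ and $b\neq0$, put
\[
T_E=\col(E)\otimes\C^J+\C^I\otimes\row(E),\qquad T(E,b)=T_E\otimes b+E\otimes\C^K.
\]
Then $\dim T_E=d+1$, and $T(E,b)$ is the tangent space of $X$ at $E\otimes b$, of dimension $D$. For a tuple $x=(E_f\otimes b_f)_f$ of such points, the image of the differential of the sum map $X^F\to\M\otimes\C^K$ is
\[
W(x)=T(E_1,b_1)+\dots+T(E_F,b_F).
\]
If $I,J\geq4$ and $E,E'$ are general of rank two, then
\begin{equation}\label{eq:eight}
T_E\cap T_{E'}=\big(\col(E)\otimes\row(E')\big)\oplus\big(\col(E')\otimes\row(E)\big).
\end{equation}
This space has dimension $8$ and meets the span $\langle E,E'\rangle$ trivially.

\begin{lemma}[Return to quaternions]\label{lem:transfer}
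Let $x\in X^F$ be general.
\begin{enumerate}
\item If the sum of $x$ determines $x$ up to order, the Q-CPD is generically unique.
\item If $\dim W(x)=FD$, then for almost all factors $\cT$ has finitely many Q-CPDs with $F$ terms.
\item If $\dim W(x)=N$, the quaternion tensors of rank at most $F$ contain a nonempty open set.
\end{enumerate}
\end{lemma}

\begin{proof}
The map $\chi$ identifies $\HH^{m\times n}\otimes_\R\C$ with $\C^{2m\times2n}$. Hence the complexification of $(\bA,\bB,\bC)\mapsto\cT$ is $(U_f,b_f,V_f)_f\mapsto\sum_fU_fV_f\otimes b_f$, where $U_f\in\C^{I\times2}$ and $V_f\in\C^{2\times J}$. A nonzero complex polynomial vanishes only on a null set of real points, so almost all quaternion factors give a general $x$. Distinct Q-CPDs give distinct decompositions in $X$. This proves 1, and also 2, since the sum map is then generically finite. Statement 3 holds because complexification preserves the rank of the differential.
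\end{proof}

\subsection{Sums of general translates}

For a nonzero complex space $L$, the connected group $G=\mathrm{GL}_I\times\mathrm{GL}_J\times\mathrm{GL}(L)$ acts irreducibly on $V=\M\otimes L$. A family of \emph{general translates} of given subspaces is obtained by applying to them a general tuple of elements of $G$. For $G$-invariant statements, one member of the family may be kept fixed.

The next lemma is the stationarity bound of Blomenhofer and Casarotti \cite{BC,BC2}, which builds on ideas of \AA dlandsvik and Nenashev. We prove the form we need.

\begin{lemma}[Stationarity]\label{lem:stat}
Let $U_1,\dots,U_t\subset V$ be nonzero subspaces, $\Delta=\max_i\dim U_i$ and $\Sigma=\sum_i\dim U_i$. Let $W_m$ be the sum of $m_i$ general translates of $U_i$, $1\leq i\leq t$, and let $e=\sum_im_i\dim U_i$.
\begin{enumerate}
\item If $e\leq\dim V-\Delta\Sigma$, the sum is direct.
\item If $t=1$ and $e\geq\dim V+\Delta^2$, then $W_m=V$.
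\end{enumerate}
\end{lemma}

\begin{proof}
Write $\mathbf1=(1,\dots,1)$. We claim that if a further general translate $U$ of some $U_i$ meets $W_m$ nontrivially, then $W_{m+(\Delta-1)\mathbf1}=V$.

The numbers $a_\ell=\dim(U\cap W_{m+\ell\mathbf1})$ are nondecreasing and lie in $[1,\Delta]$. So $a_\ell=a_{\ell+1}$ for some $\ell\leq\Delta-1$. Put $W=W_{m+\ell\mathbf1}$. Adding one general translate to $W$ leaves $U\cap W$ unchanged. By symmetry, so does then removing an old translate of the same $U_i$. Replacing all summands in turn shows that a fixed nonzero $v\in U\cap W$ lies in a general sum $W'$ of the same kind. Thus $v\in gW'$ for general $g\in G$. Hence $W'$ contains the orbit of $v$, and $W'=V$.

If the sum in 1 were not direct, the claim would give $\dim V\leq e+(\Delta-1)\Sigma$, a contradiction. In 2, the sum of $m-\Delta+1$ translates cannot be direct, so the claim gives $W_{m-1}=V$.
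\end{proof}

\section{A deterministic uniqueness condition}\label{sec:det}

In this section we carry the splitting argument of Lovitz and Petrov \cite{LP} over to quaternions. Dependence between terms is measured over $\R$, while ranks of factors are measured over $\HH$.

A finite family of nonzero vectors in a real vector space is \emph{connected} if, for every partition into two nonempty parts, the spans of the parts meet nontrivially. By repeated splitting, every such family is a disjoint union of connected families whose spans form a direct sum. We also use Sylvester's inequality: if $\bA$ and $\bC$ have $n$ columns, then
\begin{equation}\label{eq:sylv}
\bA\bC^\top=0\quad\Longrightarrow\quad\rrank\bA+\lrank\bC\leq n.
\end{equation}
Indeed, the columns of $\bC^\top$ lie in the kernel of $\bA$, and their right span has dimension $\lrank\bC$.

\begin{lemma}[Connected rank-one matrices]\label{lem:split}
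If the nonzero quaternion matrices $\ba_f\bc_f^\top$ form a connected family, their real span has dimension at least $\rrank\bA+\lrank\bC-1$.
\end{lemma}

\begin{proof}
Let $V_S$ be the real span of the matrices indexed by $S$. The inequality
\[
\dim V_S\geq\rrank\bA_S+\lrank\bC_S-1
\]
holds when $|S|=1$. We show that any proper nonempty $S$ satisfying it can be enlarged.

By connectedness there is a minimal set $P$, disjoint from $S$, such that $V_P\cap V_S$ contains some $Z\neq0$. By minimality, $\dim V_{S\cup P}=\dim V_S+|P|-1$, and $Z=\bA_P\Lambda\bC_P^\top$ with $\Lambda$ real, diagonal and invertible. Let $\alpha$ and $\gamma$ be the increases of $\rrank\bA_S$ and $\lrank\bC_S$ when $P$ is added to $S$.

Choose a matrix $\Phi$ whose kernel is the right span of $\bA_S$. Then $\Phi Z=0$ and $\rrank(\Phi\bA_P\Lambda)=\alpha$, so \eqref{eq:sylv} gives $\alpha+\lrank\bC_P\leq|P|$. A nonzero row of $Z$ belongs to the left spans of both $\bC_P$ and $\bC_S$, so $\gamma\leq\lrank\bC_P-1$. Thus $\alpha+\gamma\leq|P|-1$, and the inequality holds for $S\cup P$.
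\end{proof}

\begin{theorem}[Rank condition]\label{thm:det}
Suppose that $\bA,\bB,\bC$ have no zero column and that
\begin{equation}\label{eq:LP}
\rrank\bA_S+\rank\bB_S+\lrank\bC_S\geq2|S|+2
\end{equation}
for every $S\subset\{1,\dots,F\}$ with $|S|\geq2$. Then the Q-CPD $\llbracket\bA,\bB,\bC\rrbracket$ is unique.
\end{theorem}

\begin{proof}
Consider first any connected family of terms, with factor matrices $\bA',\bB',\bC'$ and real span of dimension $\rho$. The matrices $\ba'_f\bc_f'^\top$ are connected too, since a splitting of them would split the terms. Let $\rho'$ be the dimension of their real span. Apply Lemma~\ref{lem:split} to the terms, viewed as real rank-one matrices of size $4N_1N_3\times N_2$, and then to the $\ba'_f\bc_f'^\top$. This gives
\begin{equation}\label{eq:rho}
\rho\geq\rho'+\rank\bB'-1\geq\rrank\bA'+\rank\bB'+\lrank\bC'-2.
\end{equation}

Now take a second Q-CPD with $F'\leq F$ nonzero terms. The original terms and the negatives of the new ones sum to zero. Split them into connected families whose spans form a direct sum; each family sums to zero. Suppose that one has $s$ original and $s'\leq s$ new terms. Then $\rho\leq2s-1$, whereas \eqref{eq:LP} and \eqref{eq:rho} give $\rho\geq2s$ if $s\geq2$. Hence $s=s'=1$. In particular no family has $s>s'$. As $F'\leq F$, none has $s<s'$ either. So the two lists of terms coincide.
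\end{proof}

\begin{remark}
For $F\geq2$, each of the five conditions in \cite[Section 4.3]{FLMZ} implies $\kappa_1+\kappa_2+\kappa_3\geq2F+2$, where the $\kappa_i$ are the right, real and left Kruskal ranks of $\bA,\bB,\bC$. Then $\kappa_i\geq2$, and $\kappa_i+\kappa_j\geq F+2$ for $i\neq j$. Hence $\sum_i\min(\kappa_i,|S|)\geq2|S|+2$, and \eqref{eq:LP} follows.

The converse fails. For $n\geq6$, form each factor by appending to $\mathbf I_n$ one column, with respective supports $\{1,2\}$, $\{3,4\}$ and $\{5,6\}$. All three Kruskal ranks equal $2$, while $F=n+1$. If $t$ of the submatrices $\bA_S,\bB_S,\bC_S$ have dependent columns, their ranks sum to $3|S|-t$, and $t\geq1$ forces $|S|\geq2t+1\geq t+2$. So \eqref{eq:LP} holds.
\end{remark}

\section{Generic uniqueness of the Q-CPD}\label{sec:gen}

Section~\ref{sub:main} states the main theorem. Section~\ref{sub:rigid} reduces uniqueness to an open condition on $W(x)$, and Section~\ref{sub:slabs} verifies that condition by degeneration.

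\subsection{The threshold}\label{sub:main}

\begin{theorem}[Generic uniqueness]\label{thm:main}
Let $N=4N_1N_2N_3$ and $D=4N_1+N_2+4N_3-5$, and suppose that
\begin{equation}\label{eq:H}
N\geq200\,D^{5/2}.
\end{equation}
\begin{enumerate}
\item If $FD\leq N-2\sqrt D$, the Q-CPD with $F$ terms is generically unique.
\item The number of Q-CPDs of $\llbracket\bA,\bB,\bC\rrbracket$ with $F$ terms is finite for almost all factors if and only if $FD\leq N$.
\item The smallest typical rank, that is, the least $F$ for which the tensors of rank at most $F$ have positive measure, is $\lceil N/D\rceil$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Exact threshold]\label{cor}
Under \eqref{eq:H}, $F^\star\in\{\lfloor N/D\rfloor-1,\lfloor N/D\rfloor\}$. Moreover:
\begin{enumerate}
\item $F^\star=\lfloor N/D\rfloor$ for all but at most $n^{5/2+o(1)}$ of the $n^3$ formats with $N_1,N_2,N_3\leq n$;
\item in format $n\times n\times n$ with $n\geq1.5\cdot10^8$, $F^\star=\lfloor4n^3/(9n-5)\rfloor$.
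\end{enumerate}
\end{corollary}

\begin{proof}
The first assertion follows from Theorem~\ref{thm:main} and Proposition~\ref{prop:count}. They also give $F^\star=\lfloor N/D\rfloor$ whenever \eqref{eq:H} holds and the remainder $c$ of $N$ modulo $D$ is at least $2\sqrt D$.

For 1, a format violating \eqref{eq:H} has $N_1N_2N_3=O(n^{5/2})$, and there are $O(n^{5/2}\log^2n)$ such formats. Next, $N=M(D-d)$ shows that $D$ divides $Md+c$. This positive integer is $O(n^3)$ and depends only on $N_1,N_3,c$. If $c<2\sqrt D$, there are $O(n^{5/2})$ choices of $(N_1,N_3,c)$. For each, the divisor bound leaves $n^{o(1)}$ values of $N_2$.

For 2, \eqref{eq:H} holds because $\sqrt n\geq12150$. Since $9n\equiv5\pmod D$, the nonzero integer $729c-500$ is a multiple of $D$. Hence $c>D/729\geq2\sqrt D$.
\end{proof}

\begin{remark}\label{rem:need}
Some hypothesis on the format is necessary. The format $n\times4n\times1$ satisfies $N\geq D^2/4$ and $N/D>2n$. Its terms are arbitrary real rank-one $4n\times4n$ matrices, so $F^\star=1$.
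\end{remark}

\subsection{An infinitesimal criterion}\label{sub:rigid}

The following condition is a variant of the tangential contact criterion of Chiantini and Ottaviani \cite{CO}. It controls only two of the three factors.

\begin{definition}[Rigidity]
Let $\rank E=2$, $R=\row(E)$ and $b\neq0$. A subspace $W\supset T(E,b)$ is \emph{rigid at} $E\otimes b$ if, whenever a linear map $\gamma:R\to\C^J$ and a vector $\beta\in\C^K$ satisfy
\begin{equation}\label{eq:rigid}
z\otimes\gamma(y)\otimes b+z\otimes y\otimes\beta\in W\qquad\text{for all }z\in\C^I,\ y\in R,
\end{equation}
one has $\gamma(R)\subset R$ and $\beta\in\C b$.
\end{definition}

Rigidity says that the linear system \eqref{eq:rigid} has only its five obvious independent solutions. It is therefore an open condition on $(W,E,b)$ when $\dim W$ is fixed.

To recover the remaining factor we use a theorem of Domanov and De Lathauwer \cite[Theorem 2.17]{DDL}, in the following case. If
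\begin{equation}\label{eq:ddl}
J\geq4\quad\text{and}\quad2F\leq(J-1)(K-1),
\end{equation}
then almost every sum of $F$ tensors $Z_f\otimes b_f$, with $Z_f\in\C^{2F\times J}$ of rank at most two and $b_f\in\C^K$, has no other decomposition of this form, up to order. The exceptional set is constructible, so the conclusion holds for general $Z_f,b_f$.

\begin{proposition}[Rigidity implies uniqueness]\label{prop:rigid}
Assume \eqref{eq:ddl}. Suppose that for general $x\in X^F$ the space $W(x)$ has dimension $FD$ and is rigid at every term of $x$. Then a general $x$ is determined, up to order, by its sum.
\end{proposition}

\begin{proof}
Let $\mathcal U\subset X^F$ be a dense open set on which the hypothesis holds. The closure $\sigma$ of the image of the sum map has dimension $FD$, and $X^F\setminus\mathcal U$ has smaller dimension. So for general $x$ the sum is a smooth point of $\sigma$, and every $x'$ with the same sum lies in $\mathcal U$. The sum map is then a local biholomorphism onto $\sigma$ at $x'$. For $\lambda$ near $(1,\dots,1)$ we can write
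\[
\sum_f\lambda_fx_f=\sum_gx'_g(\lambda),
\]
with $x'(\lambda)\in\mathcal U$ holomorphic. Both $W(x)$ and $W(x'(\lambda))$ equal the tangent space of $\sigma$ at this point.

Write $x'_g(\lambda)=E'_g(\lambda)\otimes b'_g(\lambda)$ with holomorphic factors, and put $\Pi'_g(\lambda)=\row(E'_g(\lambda))\otimes b'_g(\lambda)$. The spaces $\C^I\otimes\Pi'_g(\lambda)$ stay in the fixed space $W(x)$. Differentiating a holomorphic basis of $\Pi'_g(\lambda)$ gives \eqref{eq:rigid}. By rigidity, $\Pi'_g(\lambda)=\Pi'_g$ is constant. Since the $\lambda_f$ vary freely, each plane $\Pi_f=\row(E_f)\otimes b_f$ lies in $\sum_g\Pi'_g$.

Take general elements of the spaces $\C^{2F}\otimes\Pi_f$. Their sum is also a sum of elements of the spaces $\C^{2F}\otimes\Pi'_g$. By the theorem quoted above, $\Pi'_f=\Pi_f$ after reordering. The spaces $\C^I\otimes\Pi_f\subset T(E_f,b_f)$ form a direct sum, and the $f$th contains both $x_f$ and $x'_f$. Thus $x'=x$.
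\end{proof}

\subsection{Degeneration into slabs}\label{sub:slabs}

In this subsection and in the appendix we assume \eqref{eq:H} and
\begin{equation}\label{eq:near}
|N-FD|\leq2D.
\end{equation}
The complex model is symmetric under transposition, so we also assume $I\geq J$. From $200D^{3/2}\leq N/K=M\leq(d+5)^2/16$ and $d,I,K\leq D$ we obtain
\begin{equation}\label{eq:num}
\begin{gathered}
d\geq50D^{3/4},\qquad D\geq50^4,\qquad199D^{3/2}\leq F\leq M\leq d^2/15,\\
K\geq3000\sqrt D,\qquad J\geq200\sqrt D.
\end{gathered}
\end{equation}
For $h\in(\M\otimes L)^*$ and $\beta\in L$, let $h(\beta)$ be the bilinear form $(z,y)\mapsto h(z\otimes y\otimes\beta)$. The next lemma says that subspaces $E\otimes L$ fill a slab $\M\otimes L$ without loss. Its proof is in Appendix~\ref{app}.

\begin{lemma}[Filling a slab]\label{lem:slab}
Let $\dim L=k$ with $\sqrt D\leq k\leq2\sqrt D$. Consider general translates of subspaces of $\M\otimes L$ of dimension at most $4d$. Suppose that at least $Fk/(2K)$ of them have the form $T_E\otimes b+E\otimes L$, with $\rank E=2$ and $b\neq0$. Suppose also that the annihilator $Q_0$ of their sum has dimension $uk+c$, for integers $u\geq F/2$ and $c\leq2D$. Let $H\subsetneq Q_0$ be a Zariski closed cone. Then, for general $E_1,\dots,E_u$ of rank two,
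\[
Q=\{h\in Q_0:\ h(E_i\otimes L)=0\text{ for all }i\}
\]
has dimension $\max(c,0)$. If $c\geq1$, then $Q\not\subset H$.
\end{lemma}

\begin{proposition}[Tangent spaces near the parameter count]\label{prop:main}
Assume \eqref{eq:H}, \eqref{eq:near} and $I\geq J$. For general $x\in X^F$, one has $\dim W(x)=\min(N,FD)$. If $N-FD\geq2\sqrt D$, then $W(x)$ is also rigid at every term of $x$.
\end{proposition}

\begin{proof}
\emph{Step 1: balancing the slabs.} Put $k_1=\lceil\sqrt D\rceil$ and $p=\lfloor K/k_1\rfloor$, so that $1000\leq p<\sqrt D$. Spreading the remainder evenly over the indices $j\geq2$, we write
\[
\C^K=L_1\oplus\dots\oplus L_p,\qquad\sqrt D\leq k_j=\dim L_j\leq2\sqrt D.
\]
Let $c=N-FD$. If $c\geq2\sqrt D$, put $c_j=1$ for $j\geq2$ and $c_1=c-p+1\geq k_1$. Otherwise put $c_1=c$ and $c_j=0$ for $j\geq2$. We choose integers $n_j$ and $0\leq g_j<d$, with $g_0=g_p=0$, such that
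\begin{equation}\label{eq:balance}
Fk_j+n_jd-8g_j+8g_{j-1}=Mk_j-c_j\qquad(1\leq j\leq p).
\end{equation}
Since $d$ is odd, $g_1,\dots,g_{p-1}$ can be chosen successively so that $n_1,\dots,n_{p-1}$ are integers. Summing \eqref{eq:balance} gives $\sum_jn_j=F$, so $n_p$ is an integer too.

From $(M-F)K=Fd+c$ we get $|n_j-Fk_j/K|\leq4D/d+8\leq D$. By \eqref{eq:num}, $199D\leq Fk_j/K\leq F/1500$. Therefore
\begin{equation}\label{eq:enough}
n_j-2g_j-1\geq\frac{Fk_j}{2K},\qquad n_j+2g_{j-1}+1\leq\frac F2.
\end{equation}

\emph{Step 2: the degeneration.} Assign $n_j$ terms to slab $j$. Group $2g_j$ of them into pairs, and call the others single. A single term is $E\otimes b$ with $b\in L_j$. A pair is
\[
E\otimes b,\quad E'\otimes(b+\varepsilon b'),\qquad b\in L_j,\ b'\in L_{j+1}.
\]
All the rank-two matrices and all the vectors are chosen general. Call this tuple $x_\varepsilon$. Let $W_j\subset\M\otimes L_j$ be the sum of the following \emph{pieces}, whose dimensions follow from \eqref{eq:eight}.
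\begin{center}
\begin{tabular}{llll}
\toprule
&One piece for each&Piece&Dimension\\
\midrule
(a)&single term of slab $j$&$T_E\otimes b+E\otimes L_j$&$d+k_j$\\
(b)&pair of slab $j$&$(T_E+T_{E'})\otimes b+\langle E,E'\rangle\otimes L_j$&$2(d+k_j)-8$\\
(c)&pair of slab $j-1$&$(T_E\cap T_{E'})\otimes b'+\langle E,E'\rangle\otimes L_j$&$2k_j+8$\\
(d)&remaining term&$E\otimes L_j$&$k_j$\\
\bottomrule
\end{tabular}
\end{center}
By \eqref{eq:balance}, these dimensions add up to $Mk_j-c_j$. For $\tau\in T_E\cap T_{E'}$ and $\varepsilon\neq0$,
\[
\tau\otimes b'=\varepsilon^{-1}\big(\tau\otimes(b+\varepsilon b')-\tau\otimes b\big)\in W(x_\varepsilon).
\]
It follows that every vector of $W_*=\bigoplus_jW_j$ is a limit of vectors of $W(x_\varepsilon)$ as $\varepsilon\to0$.

Within one slab, different pieces depend on disjoint sets of parameters and are general translates. Different slabs share parameters. We may nevertheless treat them one at a time, since finitely many dense open conditions hold simultaneously.

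\emph{Step 3: the dimension.} Mark one single term $E_0\otimes b_0$ of slab $1$. The \emph{base} of slab $j$ consists of its pieces (a), (b), (c) and the piece of the marked term. By \eqref{eq:enough}, there remain $u_j\geq F/2$ pieces, all of type (d). The dimensions of the base pieces add up to
\begin{equation}\label{eq:room}
Mk_j-u_jk_j-c_j\leq Mk_j-99D^2.
\end{equation}
Lemma~\ref{lem:stat}, with $\Delta\leq5D$ and $\Sigma\leq9D$, shows that the sum of the base is direct. This remains true if the marked piece is enlarged to any fixed subspace of dimension at most $5D$.

The annihilator of the base thus has dimension $u_jk_j+c_j$. By \eqref{eq:enough}, Lemma~\ref{lem:slab} applies, and $W_j$ has codimension $\max(c_j,0)$ in its slab. Hence $\dim W_*=\min(N,FD)$. No $W(x)$ can have larger dimension. So $W(x_\varepsilon)$ has this dimension for small $\varepsilon\neq0$, and tends to $W_*$ in the Grassmannian. This proves the first assertion.

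Now let $c\geq2\sqrt D$ and $R=\row(E_0)$. By openness, symmetry in the terms and irreducibility of $X^F$, it suffices to prove that $W_*$ is rigid at $E_0\otimes b_0$.

\emph{Step 4: the slabs $j\geq2$.} We claim that, for $\beta\in L_j$,
\begin{equation}\label{eq:r1}
\C^I\otimes R\otimes\beta\subset W_j\quad\Longrightarrow\quad\beta=0.
\end{equation}
Let $Q_0$ be the annihilator of the base. Let $H$ be the closed cone of those $h\in Q_0$ that vanish on $\C^I\otimes R\otimes\beta$ for some nonzero $\beta\in L_j$. Fix a nonzero $y\in R$ and independent $z_1,\dots,z_{k_j}\in\C^I$. Enlarge the marked piece to
\[
\langle E_0,\ z_1\otimes y,\dots,z_{k_j}\otimes y\rangle\otimes L_j,
\]
of dimension $k_j(k_j+1)\leq5D$. The sum of the base stays direct. So for some $h\in Q_0$ the forms $h(z_i\otimes y\otimes\cdot)$ are a basis of $L_j^*$, and $H\neq Q_0$. As $c_j=1$, Lemma~\ref{lem:slab} gives an $h\notin H$ that annihilates $W_j$. This proves \eqref{eq:r1}.

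\emph{Step 5: the first slab.} Fix $\theta\in\col(E_0)\otimes R$ not proportional to $E_0$. We claim that, for $\beta\in L_1$ and $y\in\C^J$,
\begin{align}
\theta\otimes\beta\in W_1\quad&\Longrightarrow\quad\beta\in\C b_0,\label{eq:r2}\\
\C^I\otimes y\otimes b_0\subset W_1\quad&\Longrightarrow\quad y\in R.\label{eq:r3}
\end{align}
Add $\theta\otimes L_1$ to the marked piece, which raises its dimension by $k_1-1$. The annihilator $Q_0$ of this enlarged base has dimension $u_1k_1+c'$, where $c'=c_1-k_1+1\geq1$. Put
\[
H=\{h\in Q_0:\ \rank h(b_0)<J-2\}.
\]

We check that $H\neq Q_0$. The images of the base pieces in $\M\otimes(L_1/\C b_0)$ are general translates of at most three subspaces. By \eqref{eq:num} and \eqref{eq:room}, their dimensions add up to at most $M(k_1-1)-98D^2$. So their sum is direct, by Lemma~\ref{lem:stat}. The intersection of the enlarged base with $\M\otimes b_0$ can therefore be computed piece by piece. It equals $S\otimes b_0$, where $S$ is spanned by $T_{E_0}$ and the other $n_1-1$ matrices assigned to slab $1$. Thus every form vanishing on $S$ occurs as $h(b_0)$ for some $h\in Q_0$.

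In $\M/T_{E_0}\cong\C^{(I-2)\times(J-2)}$ these $n_1-1$ matrices are general of rank two, and $n_1-1\leq M/2\leq(I-3)(J-2)$. Specialize them to distinct off-diagonal matrix units. They are then independent and are annihilated by the sum of the diagonal entries, a form of rank $J-2$. Independence together with the existence of such a form is an open condition. So it holds for general matrices, and $H\neq Q_0$.

By Lemma~\ref{lem:slab}, the enlarged base and the pieces (d) span a space of codimension $c'$, so their sum is direct. Hence $\theta\otimes\beta\in W_1$ forces $\theta\otimes\beta\in T_{E_0}\otimes b_0+E_0\otimes L_1$, which gives \eqref{eq:r2}. The lemma also provides an $h$ annihilating $W_1$ with $\rank h(b_0)\geq J-2$. The right kernel of $h(b_0)$ contains $R$, so it equals $R$. This gives \eqref{eq:r3}.

\emph{Step 6: rigidity.} Let $(\gamma,\beta)$ satisfy \eqref{eq:rigid} for $W_*$ at $E_0\otimes b_0$. Projecting to the slabs $j\geq2$ and using \eqref{eq:r1} gives $\beta\in L_1$. For $z\in\col(E_0)$, the first summand of \eqref{eq:rigid} lies in $T_{E_0}\otimes b_0\subset W_1$. So $\theta\otimes\beta\in W_1$, and $\beta\in\C b_0$ by \eqref{eq:r2}. The second summand now lies in $W_1$ for every $z$. Hence $\gamma(R)\subset R$ by \eqref{eq:r3}.
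\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For 1 it suffices to treat $F=\lfloor(N-2\sqrt D)/D\rfloor$, which satisfies \eqref{eq:near}. Since $FD\leq IJK$ and $JK\geq D$,
\[
JK-2F\geq JK\,\frac{D-2I}{D}\geq D-2I=2J+K-5\geq J+K.
\]
So \eqref{eq:ddl} holds, and we conclude by Propositions~\ref{prop:main} and \ref{prop:rigid} and Lemma~\ref{lem:transfer}.

For 2, Proposition~\ref{prop:main} shows that $\lfloor N/D\rfloor$ general tangent spaces form a direct sum. The same is then true of fewer. Apply Lemma~\ref{lem:transfer}, and Proposition~\ref{prop:count} for the converse.

For 3, apply Proposition~\ref{prop:main} and Lemma~\ref{lem:transfer} with $F=\lceil N/D\rceil$. For smaller $F$, the tensors of rank at most $F$ form a semialgebraic set of dimension at most $FD<N$.
\end{proof}

\section{Conclusion}\label{sec:conc}

One condition on ranks of column subsets contains the five uniqueness conditions of \cite{FLMZ}. For generic factors and $N\geq200D^{5/2}$, the uniqueness threshold is within one of $\lfloor N/D\rfloor$, and it equals $\lfloor N/D\rfloor$ for almost all formats. Two questions remain. When $0\leq N-FD<2\sqrt D$, we have proved finiteness but have not decided uniqueness. We also do not know whether the exponent $5/2$ can be lowered; by Remark~\ref{rem:need}, it cannot go below $2$.

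\appendix
\section{Proof of Lemma~\ref{lem:slab}}\label{app}

We first bound the spaces of forms in $Q_0$ that involve only part of $L^*$. We then count the forms that vanish on too many subspaces $E\otimes L$. This kind of count is reminiscent of the work of Hochster and Laksov on linear syzygies \cite{HL}. Throughout, $j=k-r$.

\medskip\noindent
\emph{Step 1: a fixed subspace of $L^*$.} Fix $P\subset L^*$ of dimension $r$. Let $q(r)$ be the dimension of $Q_0\cap(\M^*\otimes P)$ for general translates. By equivariance it depends only on $r$. We claim that
\begin{equation}\label{eq:gap}
q(r)+6djr\leq ur\qquad(1\leq r<k).
\end{equation}
Two $r$-dimensional subspaces that meet in dimension $r-1$ give $2q(r)\leq q(r-1)+q(r+1)$. So $q$ is convex.

Put $r_0=\lceil kd/(4D)\rceil$. By \eqref{eq:num}, $r_0\leq kd/(3D)$. For $r=r_0$, the $s\geq Fk/(2K)$ spaces $T_E\otimes b+E\otimes L$ project to general translates of a space of dimension $d+r_0$ in $\M\otimes(L/P^\perp)$. Since $F\geq0.99MK/D$ and $Mk\geq199D^2$,
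\[
sd\geq0.49\,\frac{Mkd}{D}\geq Mr_0+4d^2\geq Mr_0+(d+r_0)^2.
\]
By Lemma~\ref{lem:stat} they span that quotient, so $q(r)=0$ for $r\leq r_0$. In this range \eqref{eq:gap} follows from $6dj\leq12D^{3/2}\leq u$. For $r_0<r<k$, convexity gives
\[
q(r)\leq\frac{r-r_0}{k-r_0}(uk+c)\leq ur-\frac{ur_0j}{k}+2D\leq ur-24\sqrt D\,dj+2D,
\]
because $ur_0/k\geq Fd/(8D)$. As $6djr\leq12\sqrt D\,dj$ and $2D\leq12\sqrt D\,d$, \eqref{eq:gap} follows again.

\medskip\noindent
\emph{Step 2: all subspaces of $L^*$ at once.} For general translates we have
\begin{equation}\label{eq:unif}
\dim\big(Q_0\cap(\M^*\otimes P)\big)\leq q(r)+4djr\qquad\text{for every }P\text{ of dimension }r.
\end{equation}
To see this, let $G^m$ parametrize the $m$ translates, and let $Z_P\subset G^m$ be the closed set where the inequality fails for $P$. The Grassmannian of all $P$ has dimension $jr$, so it suffices to show that $\codim Z_P>jr$.

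Suppose that an irreducible component $Z$ of $Z_P$ has codimension $e\leq jr$. Compute $\dim Z$ as a sum of transcendence degrees, adjoining the coordinates of the $m$ factors in turn. At most $e$ factors contribute less than $\dim G$, and $Z$ dominates the product of the others. So at a general point of $Z$, all but at most $e$ translates are jointly general. Omitting $e$ general translates raises $q(r)$ by at most $4de$. Thus the inequality holds at that point, a contradiction.

From now on the translates are fixed and satisfy \eqref{eq:unif} for all $r$.

\medskip\noindent
\emph{Step 3: forms with a large zero set.} Let $\Omega=\C^I\times\C^J$. For $1\leq r\leq k$, let $Y_r$ be the constructible set of $h\in Q_0$ such that
\[
\{(z,y)\in\Omega:\ h(z\otimes y\otimes L)=0\}
\]
has codimension $r$. These sets partition $Q_0\setminus\{0\}$. We show that
\begin{equation}\label{eq:strata}
\dim Y_r\leq ur\qquad(r<k).
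\end{equation}

We need the following fact. If every nontrivial combination of bilinear forms $h_1,\dots,h_\ell$ has rank at least $\ell$, then their common zero set has codimension at least $\ell$. This is an instance of the symmetry of geometric rank \cite{KMZ}. Indeed, let $\rho(z)$ be the rank of the linear forms $h_i(z,\cdot)$. Fibering over $z$ shows that the common zero set and the set
\[
\Big\{(z,\lambda)\in\C^I\times\C^\ell:\ \sum_i\lambda_ih_i(z,\cdot)=0\Big\}
\]
both have codimension $\min_t\big(t+\codim\{z:\rho(z)=t\}\big)$. Fibering the second set over $\lambda$ shows that this number is at least $\ell$.

Let $h\in Y_r$ with $r<k$. The vectors $\beta$ with $\rank h(\beta)\leq r$ span a space of dimension at least $j$. Otherwise a complement of their span would contain an $(r+1)$-dimensional subspace, and the fact just proved would give codimension at least $r+1$.

Choose independent $\beta_1,\dots,\beta_j$ with $\rank h(\beta_i)\leq r$. The data $(\beta_i,h(\beta_i))_i$ range over a variety of dimension at most $j(k+r(I+J))\leq2djr$. They determine $h$ modulo $Q_0\cap(\M^*\otimes P)$, where $P=\langle\beta_1,\dots,\beta_j\rangle^\perp$. So \eqref{eq:unif} and \eqref{eq:gap} give $\dim Y_r\leq q(r)+6djr\leq ur$.

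\medskip\noindent
\emph{Step 4: conclusion.} We always have $\dim Q\geq\max(c,0)$. The conclusion of the lemma is therefore an open condition on tuples of matrices of rank at most two. It suffices to verify it for $E_i=z_i\otimes y_i$, with $(z_i,y_i)_i\in\Omega^u$ general. Consider
\[
\mathcal I_r=\{(h,(z_i,y_i)_i)\in Y_r\times\Omega^u:\ h(z_i\otimes y_i\otimes L)=0\text{ for all }i\}.
\]
Its dimension is at most $\dim Y_r+\dim\Omega^u-ur$. Its nonempty fibers over $\Omega^u$ have positive dimension, because $h$ can be scaled.

For $r<k$, \eqref{eq:strata} shows that $\mathcal I_r$ does not dominate $\Omega^u$. So for general $(z_i,y_i)_i$, the set $Q\setminus\{0\}$ is a fiber of $\mathcal I_k$. Now $\dim\mathcal I_k\leq\dim\Omega^u+c$. Hence $Q=0$ if $c\leq0$, and $\dim Q=c$ if $c\geq1$. Finally, the part of $\mathcal I_k$ where $h\in H$ has dimension at most $\dim\Omega^u+c-1$. For $c\geq1$ this gives $\dim(Q\cap H)\leq c-1$, so $Q\not\subset H$. \qed

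\end{document}
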